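# Near-Optimal Memory-Regret Tradeoffs for Online Eigenvector Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online eigenvector learning is the matrix version of prediction with expert advice. Its standard algorithm, Matrix Multiplicative Weights, stores a $d\times d$ matrix. A single vector was recently shown to suffice against an oblivious adversary, but this guarantee does not cover gains that react to the learner's actions. We determine the memory needed against such an adaptive adversary, up to logarithmic factors, for gains bounded in any unitarily invariant norm. With memory for $r\le d/10$ vectors, the optimal long-run regret per round is $\kappa_r/r$, where $\kappa_r$ is the largest Frobenius norm of an admissible gain of rank at most $r$. For gains bounded in Schatten $p$-norm with $p\ge2$, average regret $\varepsilon$ therefore takes $\tilde\Theta(d\min\{d,\varepsilon^{-2p/(p+2)}\})$ bits. In the standard spectral norm setting, this is $\tilde\Theta(\min\{d^2,d/\varepsilon^2\})$. The upper bound comes from a new algorithm, Scouted Low-Rank Ascent (SLA).

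## 1. Introduction

In online eigenvector learning, a learner repeatedly picks a unit vector $w_t\in\mathbb R^d$ and earns $w_t^TG_tw_t$ for a symmetric matrix $G_t$ that is revealed afterwards. The problem underlies online PCA (Warmuth & Kuzmin, 2008) and primal-dual methods for semidefinite programming (Arora & Kale, 2007). Matrix Multiplicative Weights (MMW) solves it with regret $O(\sqrt{T\log d})$. However, MMW keeps $d^2$ numbers in order to output $d$.

Garber (2019) asked whether gradient ascent on a single vector can minimize regret. Buzaglo et al. (2026) recently showed that it can, using a random step size, if the gains are fixed in advance. In games and in primal-dual solvers, the gains respond to earlier actions. For finitely many experts, Peng & Rubinstein (2023) proved that such adaptivity raises the memory cost, and they asked for the tradeoffs of structured expert classes. Unit vectors with quadratic gains are one of the basic classes of this kind.

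We determine this tradeoff for every unitarily invariant constraint on the gains. Our lower bound hides a rectangular matrix in the off-diagonal part of the gains and reveals it slowly. For spectrally bounded gains, it implies that matching the regret of MMW takes $\Omega(d\min\{d,T/\log d\})$ bits. Up to logarithms, the learner needs one vector of memory per round until it can store a full matrix.

Our algorithm, SLA, matches the lower bound up to logarithmic factors. It runs gradient ascent on a matrix of rank $r$ and records the gains only on the range of this matrix. A group of short-lived learners, called scouts, limits what it can miss elsewhere. For gains bounded in Frobenius norm, SLA needs memory $\tilde O(d/\varepsilon)$, whereas the generic reduction to oblivious adversaries gives $\tilde O(d/\varepsilon^2)$.

## 2. Related Work

Allen-Zhu & Li (2017) and Carmon et al. (2019) reduce the running time of MMW against adaptive adversaries, but they need access to the sum of all past gains. Arora et al. (2013) cap the rank of matrix gradient ascent for stochastic PCA.

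The closest algorithmic result is that of Buzaglo et al. (2026), who obtain regret $O(\sqrt{T\log d\log T})$ in linear memory against oblivious adversaries. Their analysis extends a potential to complex step sizes. Our scouts are relatives of their algorithm. We need a different guarantee, namely a matrix form of the second-order bound for Prod (Cesa-Bianchi et al., 2007), and we derive it from the multivariate Golden–Thompson inequality of Sutter et al. (2017).

Memory bounds for finitely many experts are due to Srinivas et al. (2022), Peng & Zhang (2023) and Peng & Rubinstein (2023). From the last paper we take three ideas: an adversary that attacks recent actions, a union bound over the memory state at the start of a block, and the pairing of a short-lived with a long-lived learner. Their algorithm samples experts and tracks them one by one, which is too expensive on the sphere. Using a fresh copy of a randomized algorithm for each output is standard (Ben-Eliezer et al., 2020). Forcing an algorithm to produce many orthogonal vectors also underlies the optimization lower bound of Marsden et al. (2022).

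Finally, SLA controls its rank with the minimum-variance unbiased low-rank approximation of Benzing et al. (2019), which keeps large singular values and levels the small ones. We attain the same variance by dropping one eigenvector, as in the resampling rule of Fearnhead & Clifford (2003).

## 3. Online Eigenvector Learning and its Memory Cost

This section defines the model and states the two bounds, each with its construction. It ends with a comparison of several norms. All proofs are in the appendix.

### 3.1. The Model

In round $t$, the learner picks a unit vector $w_t\in\mathbb R^d$, and the adversary simultaneously picks a symmetric matrix $G_t$. The learner then sees $G_t$. Its regret is

$$\mathrm{Reg}_T=\mathrm E\Big[\lambda_{\max}\Big(\sum_{t=1}^TG_t\Big)-\sum_{t=1}^Tw_t^TG_tw_t\Big].$$

The adversary is *adaptive*: $G_t$ may depend on $w_1,\dots,w_{t-1}$. It does not see the learner's memory or random choices.

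**Definition 1 ($S$-bit learner).** An $S$-bit learner carries a state in $\{0,1\}^S$ from one round to the next. Within a round it knows $t$ and may use fresh randomness and arbitrary computation.

This is the model of the lower bound of Peng & Rubinstein (2023). We require $\mathcal N(G_t)\le1$, where $\mathcal N$ is a unitarily invariant norm, that is, a norm that depends only on the singular values.

**Definition 2 (rank profile).** Let $\varphi_j$ be the $\mathcal N$-norm of an orthogonal projection of rank $j$. Set

$$\kappa_r=\max\{\|G\|_F:\ \mathcal N(G)\le1,\ \operatorname{rank}G\le r\},\qquad \theta_r=\max_{j\le r}\frac{\sqrt j}{\varphi_j}.$$

The two quantities nearly agree: $\theta_r\le\kappa_r\le\theta_r\sqrt{1+\ln r}$ (Section A.1). For Schatten norms they are equal. Throughout, $d\ge20$ and $r$ is an integer with $1\le r\le d/10$.

### 3.2. The Lower Bound

**Theorem 1.** *Let $T\ge r$. There is an adaptive adversary with $\mathcal N(G_t)\le1$ against which every learner with $S\le dr/2000$ bits has*

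$$\mathrm{Reg}_T\ \ge\ \frac{\theta_r\,T}{4000\,r}\ \ge\ \frac{\kappa_r\,T}{4000\,r\sqrt{1+\ln r}}.$$

The adversary fixes a Gaussian matrix $B$ with $2r$ columns and works in blocks of $r$ rounds. In each round it shows some of the columns under heavy noise, after projecting out the directions already played in the block. A fixed mixture of the singular directions of $B$ keeps a constant fraction of its gain under this projection. The learner has to find a new good direction in a constant fraction of the rounds. Neither one block of observations nor $dr/2000$ stored bits are enough for that.

### 3.3. Scouted Low-Rank Ascent (SLA)

**Theorem 2.** *SLA uses $O(dr\log d)$ bits. Against every adaptive adversary with $\mathcal N(G_t)\le1$, and for every $T$,*

$$\mathrm{Reg}_T\le\kappa_r\Big(\big(2\ln(6d)+5\big)\frac Tr+12r^3\Big).$$

*For the spectral norm and $T\ge r$, the scouts alone achieve $\mathrm{Reg}_T\le4T\sqrt{\ln(6d)/r}$.*

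Since $\kappa_r$ is nondecreasing in $r$, Theorems 1 and 2 match up to factors polylogarithmic in $d$ once $T\ge r^4$. For the spectral norm they match for all $T\ge r$.

#### 3.3.1. Outline of SLA

Rescale the gains so that $\kappa_r=1$. SLA works in blocks of $r$ rounds and maintains a matrix $W$ of rank at most $r$ in

$$\mathcal K=\{W\succeq0:\operatorname{Tr}W\le1\}.$$

With probability $\operatorname{Tr}W$ it plays an eigenvector of $W$. Otherwise it follows a scout. Each scout stores one vector and is consulted only once, so the adversary cannot adapt to it.

Let $H$ be the total gain matrix of a block, minus the scouts' total gain times the identity. This is the gradient with respect to $W$. Let $Q$ project onto the kernel of $W$. We can store $H-QHQ$, but not $QHQ$.

The main observation is that an upper bound on $QHQ$ is enough, because raising this part of the gradient can only help the comparator and does not affect $W$. The scouts supply such a bound. Up to centered noise and an $O(\log d)$ multiple of the identity, $H$ lies below a positive semidefinite matrix of trace at most $r/2$, built from the squares of the gains.

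We replace this matrix by an unbiased rank-one sample. The next iterate then has rank at most $r+1$, and its last eigenvalue is small. An unbiased reduction to rank $r$ therefore adds little variance.

#### 3.3.2. Details of SLA

Let $\delta=1/(100d^4)$. The operation $\mathrm{rd}$ rounds real and imaginary parts toward zero, to multiples of $\delta/(2d)$. It changes each vector or matrix below by at most $\delta$ in Frobenius norm and does not increase that norm. We also use the probability density

$$\beta_0(\omega)=\frac{\pi}{2(\cosh\pi\omega+1)}.$$

**Algorithm 1: A scout with step size $\eta$**

Draw $\omega\sim\beta_0$. Store a clipped and rounded value $\omega'$ of $O(\log d)$ bits with $\mathrm E|\omega-\omega'|\le\delta$. Set $q\gets0\in\mathbb C^d$. In each round:

1. Draw a standard complex Gaussian vector $\xi$ and set $z\gets(q+\sqrt\delta\,\xi)/\|q+\sqrt\delta\,\xi\|$.
2. Propose $\operatorname{Re}z/\|\operatorname{Re}z\|$ with probability $\|\operatorname{Re}z\|^2$, and $\operatorname{Im}z/\|\operatorname{Im}z\|$ otherwise.
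3. On seeing $G$, set $M\gets(I+\eta G)^{(1+i\omega')/2}$ and $q\gets\mathrm{rd}(Mz/\|Mz\|)$.

**Algorithm 2: One block of SLA**

The input is $Y\in\mathbb R^{d\times r}$ with $W=YY^T\in\mathcal K$, and initially $Y=0$. Let the columns of $V$ be an orthonormal basis of the range of $W$, recomputed from $Y$ by a fixed rule. Let $Q=I-VV^T$.

1. Start $r$ independent scouts with $\eta=1/2$. Set $Z\gets0$ and draw $j^*$ uniformly from $\{1,\dots,r\}$.
2. For $j=1,\dots,r$:
   - Let $x_j$ be the proposal of scout $j$. Play each eigenvector of $W$ with probability equal to its eigenvalue, and play $x_j$ with the remaining probability.
   - Observe $G_j$ and update all scouts. Set $a_j\gets x_j^TG_jx_j$ and $Z\gets\mathrm{rd}(Z+(G_j-a_jI)V)$.
   - If $j=j^*$, set $y\gets\mathrm{rd}\big(\sqrt{r/2}\sum_{i\le r}s_i\lambda_iv_i\big)$. Here $(\lambda_i,v_i)$ are the $r$ eigenpairs of $G_j$ of largest modulus, and the $s_i$ are independent uniform signs.
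3. Set $\hat H\gets ZV^T+VZ^T-\tfrac12V(V^TZ+Z^TV)V^T+Qyy^TQ$.
4. Let $X$ be the Frobenius projection of $W+\alpha\hat H$ onto $\mathcal K$, where $\alpha=1/(8r^3)$.
5. Write $\mathrm{Reduce}(X)=Y'Y'^T$ with $Y'\in\mathbb R^{d\times r}$, and set $Y\gets\mathrm{rd}(Y')$.

**Algorithm 3: $\mathrm{Reduce}(X)$**

The input is $X\in\mathcal K$ of rank at most $r+1$. If its rank is at most $r$, return $X$. Otherwise, let $\lambda_1\ge\dots\ge\lambda_{r+1}>0$ be its nonzero eigenvalues.

1. Find $\tau>0$ such that the numbers $p_i=(1-\lambda_i/\tau)_+$ sum to one.
2. Draw an index $i$ with probability $p_i$.
3. Keeping the eigenvectors, replace $\lambda_i$ by $0$ and each other $\lambda_j$, $j\le r+1$, by $\max\{\lambda_j,\tau\}$.

### 3.4. Comparison

**Corollary 1.** *Let $\mathcal N$ be the Schatten $p$-norm and let $\nu=\max\{1,2p/(p+2)\}$, with $\nu=2$ for $p=\infty$. For $0<\varepsilon\le10^{-4}$, let $S^*$ be the least number of bits that allows regret at most $\varepsilon T$ for all sufficiently large $T$. Then, for absolute constants $c,C>0$,*

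$$c\,d\min\{d,\varepsilon^{-\nu}\}\ \le\ S^*\ \le\ C\,d\min\{d,\varepsilon^{-\nu}\}\log^3(d/\varepsilon).$$

*Table 1. Memory for long-run average regret $\varepsilon$, up to logarithmic factors and capped at $d^2$.*

| Gains | $\kappa_r$ | Memory |
|---|---|---|
| Spectral norm at most 1 | $\sqrt r$ | $d/\varepsilon^2$ |
| Schatten $p$-norm at most 1, $p\ge2$ | $r^{1/2-1/p}$ | $d/\varepsilon^{2p/(p+2)}$ |
| Frobenius norm at most 1 | $1$ | $d/\varepsilon$ |
| Spectral norm at most 1 and rank at most $k$, $k\ge2$ | $\sqrt{\min\{k,r\}}$ | $d\min\{\sqrt k/\varepsilon,\ 1/\varepsilon^2\}$ |

The natural baseline restarts an oblivious linear-memory learner every $r$ rounds and uses an independent copy in each round. It guarantees average regret $\tilde O(r^{-1/2})$. Two cases show how our results relate to it.

*Case 1: Spectral norm.* The baseline already has the right rate, and our contribution is the proof that no learner does better. Quadratic memory becomes necessary at $\varepsilon\approx d^{-1/2}$.

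*Case 2: Frobenius norm.* The baseline still gives $r^{-1/2}$. Truncating each gain to rank $r$ also leaves a spectral error of order $r^{-1/2}$. SLA achieves $\tilde O(1/r)$, and subquadratic memory suffices down to $\varepsilon\approx1/d$.

## 4. Conclusions

Against adaptive adversaries, the long-run regret attainable with memory for $r$ vectors is governed by the single quantity $\kappa_r/r$. The dependence of memory on accuracy moves from $1/\varepsilon$ to $1/\varepsilon^2$ as the constraint on the gains moves from the Frobenius norm to the spectral norm.

Our bounds differ by logarithmic factors, and for general norms they are only shown to match when $T\ge r^4$. We also count only the memory carried between rounds. As written, SLA diagonalizes each gain matrix within its round, and we have not tried to optimize its running time.

# APPENDIX

## A. Proofs

Section A.1 collects notation and cited facts. Sections A.2 and A.3 prove the two theorems, and Section A.4 derives Corollary 1 and Table 1.

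### A.1. Preliminaries

#### A.1.1. Notation

We write $\|A\|$ for the spectral norm and $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in decreasing order. For symmetric $G$, the matrix $[G]_r$ keeps the $r$ eigenvalues of largest modulus.

Unitarily invariant norms are monotone in the singular values. Hence $\mathcal N(G)\le1$ implies

$$\|[G]_r\|_F\le\kappa_r,\qquad \sigma_j(G)\le1/\varphi_j\le\theta_r/\sqrt j\quad(j\le r).\tag{1}$$

Summing squares gives $\kappa_r\le\theta_r\sqrt{1+\ln r}$. Scaled projections show $\theta_r\le\kappa_r$.

#### A.1.2. Gaussian Estimates

If $\Gamma\in\mathbb R^{n\times m}$, $m\le n$, has independent standard normal entries, then for $x\ge0$ (Davidson & Szarek, 2001, Theorem II.13)

$$\mathrm E\,\sigma_m(\Gamma)\ge\sqrt n-\sqrt m,\qquad \Pr\big[\|\Gamma\|\ge\sqrt n+\sqrt m+x\big]\le e^{-x^2/2}.\tag{2}$$

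We also use that the maximum of $2^S$ centered Gaussian variables of variance at most $v$ has expectation at most $\sqrt{2vS\ln2}$.

#### A.1.3. The Multivariate Golden–Thompson Inequality

For Hermitian matrices $A_1,\dots,A_L$, Sutter et al. (2017, Corollary 3.3) prove

$$\ln\Big\|\exp\sum_jA_j\Big\|_p\le\int\beta_0(\omega)\ln\big\|e^{(1+i\omega)A_L}\cdots e^{(1+i\omega)A_1}\big\|_p\,d\omega\tag{3}$$

for every Schatten norm with $p\ge1$. Letting $p\to\infty$ gives the same inequality for the spectral norm. The left side is then $\lambda_{\max}(\sum_jA_j)$.

### A.2. Proof of Theorem 1

We first treat gains of bounded rank.

**Lemma 1.** *Let $1\le\rho\le r$ and $T\ge r$. There is an adaptive adversary whose gains have rank at most $2\rho$ and spectral norm at most $1$, against which every learner with $S\le dr/2000$ bits has regret at least $\sqrt\rho\,T/(2000r)$.*

To deduce Theorem 1, choose $\rho$ with $\theta_r=\sqrt\rho/\varphi_\rho$ and divide these gains by $2\varphi_\rho$. They become admissible because $\varphi_{2\rho}\le2\varphi_\rho$. The rest of this section proves the lemma.

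#### A.2.1. The Adversary

Set $m=2r$, $n=d-m$ and $\mu=1/(32\sqrt\rho)$. Then $n\ge\max\{4m,\,4d/5,\,16\}$. Split each action as $w_t=(x_t,y_t)\in\mathbb R^n\times\mathbb R^m$.

The adversary draws a standard Gaussian matrix $B\in\mathbb R^{n\times m}$ once. It divides time into blocks of $r$ rounds, of which the last may be shorter. There are at most $2T/r$ blocks. Let $Q_t$ project onto the orthogonal complement of the earlier vectors $x_s$ of the current block.

In round $t$, the adversary draws a standard Gaussian matrix $\Gamma_t\in\mathbb R^{n\times m}$ and a uniformly random set of $\rho$ columns, with diagonal indicator matrix $D_t$. It sets

$$R_t=(\mu B+\Gamma_t)D_t,\qquad \tilde G_t=\begin{pmatrix}0&Q_tR_t\\R_t^TQ_t&0\end{pmatrix},\qquad G_t=\frac{\tilde G_t}{\max\{3\sqrt n,\|R_t\|\}}.$$

The gain $G_t$ has the required rank and norm. We first evaluate the resulting actions on $\tilde G_t$. Since $(\Gamma_t,D_t)$ is independent of $(B,Q_t,w_t)$,

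$$\mathrm E[R_t\mid B,Q_t,w_t]=\gamma B,\qquad\gamma:=\mu\rho/m.\tag{4}$$

#### A.2.2. Gain of the Best Fixed Vector

Write the polar decomposition $B=O(B^TB)^{1/2}$, and define unit vectors $u_j=(Oe_j,e_j)/\sqrt2$ for $j\le m$. Then

$$\frac1m\sum_ju_j^T\tilde G_tu_j=\frac1m\langle O,Q_tR_t\rangle.$$

We have $BO^T\succeq\sigma_m(B)\,OO^T$, and $I-Q_t$ has rank at most $r$. Therefore

$$\langle O,Q_tB\rangle=\operatorname{Tr}(Q_tBO^T)\ge(m-r)\,\sigma_m(B).$$

By (2), $\mathrm E\,\sigma_m(B)\ge\sqrt n/2$. Together with (4), this gives

$$\mathrm E\,\lambda_{\max}\Big(\sum_t\tilde G_t\Big)\ge\frac{\gamma T\sqrt n}4.\tag{5}$$

#### A.2.3. Gain of the Learner

Fix all of the learner's randomness, which is independent of the adversary's, and consider one block. By (4), the expected gain in the block is $2\gamma\,\mathrm E\langle B,F\rangle$, where

$$F=\sum_{t\in\text{block}}(Q_tx_t)\,y_t^T.$$

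The vectors $Q_tx_t$ are pairwise orthogonal, and $\|x_t\|\|y_t\|\le1/2$. Thus $\|F\|_F\le\sqrt r/2$ for every sequence of actions.

Let $\mathcal O$ be the list of pairs $(D_t,R_t)$ in this block. The projections $Q_t$ restart with the block, so $F=F(s,\mathcal O)$ is determined by $\mathcal O$ and the learner's state $s$ at the start of the block.

Given $\mathcal O$ alone, the entries of $B$ are independent Gaussians. If column $j$ was selected $c_j$ times, its entries have conditional variance $1/(1+\mu^2c_j)\le1$. Let $\bar B=\mathrm E[B\mid\mathcal O]$. Since $\sum_jc_j\le\rho r$,

$$\mathrm E\|\bar B\|_F^2=n\sum_j\mathrm E\frac{\mu^2c_j}{1+\mu^2c_j}\le n\mu^2\rho r=\frac{nr}{1024}.$$

The actual starting state may be correlated with $B$, so we maximize over all $2^S$ states. Applying the Gaussian maximum bound conditionally on $\mathcal O$ yields

$$\begin{aligned}\mathrm E\langle B,F\rangle&\le\frac{\sqrt r}2\,\mathrm E\|\bar B\|_F+\mathrm E\max_s\langle B-\bar B,F(s,\mathcal O)\rangle\\&\le\frac{\sqrt r}2\Big(\frac{\sqrt{nr}}{32}+\sqrt{2S\ln2}\Big)\le\frac{r\sqrt n}{32}.\end{aligned}$$

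The last step uses $S\le dr/2000\le nr/1600$. Summing over the blocks, we obtain

$$\mathrm E\sum_tw_t^T\tilde G_tw_t\le\frac{\gamma T\sqrt n}8.\tag{6}$$

#### A.2.4. Normalization

By (5) and (6), the regret measured on $\tilde G_t/(3\sqrt n)$ is at least $\gamma T/24=\sqrt\rho\,T/(1536r)$.

The nonzero columns of $R_t$ form an $n\times\rho$ matrix with independent $N(0,1+\mu^2)$ entries, and $\rho\le n/8$. For $x\ge0$, (2) gives

$$\Pr\big[\|R_t\|\ge3\sqrt n(1+x)\big]\le e^{-n(3/2+x)^2/2}\le e^{-n(1+x)}.$$

Consequently,

$$\mathrm E\Big\|G_t-\frac{\tilde G_t}{3\sqrt n}\Big\|\le\mathrm E\Big(\frac{\|R_t\|}{3\sqrt n}-1\Big)_+\le e^{-n}.$$

Passing to $G_t$ lowers the regret by at most $2Te^{-n}\le T/(10^4r)$. As $1/1536-10^{-4}\ge1/2000$, Lemma 1 follows. ∎

### A.3. Proof of Theorem 2

Write $\ell=\ln(6d)$. We need one lemma for each subroutine and prove both after the theorem.

**Lemma 2.** *Let $G_1,\dots,G_L$, with $L\le d$, be fixed symmetric matrices satisfying $\eta\|G_j\|\le1/2$. The proposals $x_1,\dots,x_L$ of one scout satisfy*

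$$\mathrm E\sum_jx_j^TG_jx_j\ge\lambda_{\max}\Big(\sum_j(G_j-\eta G_j^2)\Big)-\frac\ell\eta.$$

**Lemma 3.** *Let $X\in\mathcal K$ have rank at most $r+1$. Then $X'=\mathrm{Reduce}(X)$ lies in $\mathcal K$ and has rank at most $r$. Moreover, $\mathrm EX'=X$ and $\mathrm E\|X'-X\|_F^2\le2\lambda_{r+1}(X)/r$.*

SLA stores $r$ scouts, the matrices $Y,Z$, the vector $y$ and the index $j^*$. These are $O(dr)$ numbers of $O(\log d)$ bits each, which proves the memory bound.

#### A.3.1. Scouts against an Adaptive Adversary

Consider one block and number its rounds from $1$. For a fixed input $G_1,\dots,G_{j-1}$, let $\Psi_j(G_1,\dots,G_{j-1})$ be the expectation of $xx^T$, where $x$ is a scout's proposal in round $j$. Evaluate this deterministic map on the realized gains and put $\bar a_j=\langle\Psi_j,G_j\rangle$. Lemma 2 holds for every fixed sequence, so on every outcome

$$\sum_jG_j\preceq\eta\sum_jG_j^2+\Big(\sum_j\bar a_j+\frac\ell\eta\Big)I.\tag{7}$$

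The randomness of scout $j$ affects no action before round $j$. It is therefore independent of $G_1,\dots,G_j$ and the earlier blocks, taken together. Hence $\zeta=\sum_j(\bar a_j-a_j)$ has mean zero given the earlier blocks.

This proves the statement about the spectral norm. If $r<4\ell$, that bound exceeds $2T$ and is trivial. Otherwise, always follow the scouts, with $\eta=\sqrt{\ell/r}$. By (7), each of the at most $2T/r$ blocks contributes regret at most $\eta r+\ell/\eta=2\sqrt{\ell r}$.

#### A.3.2. Replacing the Gradient by the Stored Matrix

For the general statement, normalize $\kappa_r=1$. By (1), every gain satisfies

$$\|G\|\le1,\qquad\|[G]_r\|_F\le1,\qquad\|GV\|_F\le1,\qquad G^2\preceq[G]_r^2+I/r,\tag{8}$$

whenever $V$ has at most $r$ orthonormal columns. An incomplete last block adds at most $2r$ to the regret, so we consider $N=\lfloor T/r\rfloor$ complete blocks, indexed by $b$.

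Let $H_b=\sum_j(G_j-a_jI)$, summed over block $b$. Averaging over the choice between $W_b$ and the scout, the gain in round $j$ is $a_j+\langle W_b,G_j-a_jI\rangle$. The regret over the complete blocks is therefore

$$\mathrm E\max_U\sum_b\langle U-W_b,H_b\rangle,\tag{9}$$

where $U$ ranges over the rank-one orthogonal projections.

Fix a block and drop its index. Let $y_0$ be the vector $y$ before rounding, and define

$$K=\tfrac12\sum_j[G_j]_r^2,\qquad H^\circ=H-QHQ+Qy_0y_0^TQ.$$

Both $\operatorname{Tr}K$ and $\|y_0\|^2$ are at most $r/2$. The index $j^*$ and the signs affect no action in the block, so $K-y_0y_0^T$ has mean zero given the earlier blocks.

Without rounding we would have $Z=HV$ and $\hat H=H^\circ$. With rounding,

$$\|\hat H-H^\circ\|_F\le3r\delta+2\sqrt r\,\delta\le1/10.$$

By (8), $\|HV\|_F\le r(1+\sqrt r)$. Since $\|H-QHQ\|_F\le\sqrt2\,\|HV\|_F$, we get

$$\|\hat H\|_F\le4r^{3/2}.\tag{10}$$

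Next, (7) with $\eta=1/2$ and (8) give

$$H\preceq K+(2\ell+\tfrac12+\zeta)I.$$

Define $\Delta=Q(K-y_0y_0^T)Q-\zeta(I-Q)$. Using $QW=0$, $U\succeq0$ and $\operatorname{Tr}U=1$, we find

$$\langle U-W,H-H^\circ\rangle=\langle U,Q(H-y_0y_0^T)Q\rangle\le2\ell+\tfrac12+\zeta+\langle U,\Delta\rangle.$$

The projection $Q$ is fixed before the block starts, so both $\zeta_b$ and $\Delta_b$ are martingale differences. Also $|\zeta_b|\le2r$, and hence $\|\Delta_b\|_F\le3r^{3/2}$. It follows that

$$\mathrm E\max_U\Big\langle U,\sum_b\Delta_b\Big\rangle\le\mathrm E\Big\|\sum_b\Delta_b\Big\|_F\le3\sqrt{r^3N}\le\tfrac32(r^3+N).$$

The set $\mathcal K$ has diameter at most $2$, so replacing $H^\circ$ by $\hat H$ costs at most $1/5$ per block. Altogether,

$$\mathrm E\max_U\sum_b\langle U-W_b,H_b-\hat H_b\rangle\le(2\ell+2.2)N+\tfrac32r^3.\tag{11}$$

#### A.3.3. Gradient Ascent at Rank $r$

We first check that Reduce receives a valid input. The quadratic form of

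$$A=W+\alpha(\hat H-Qyy^TQ)$$

vanishes on the range of $Q$, whatever the value of $Z$. This range has codimension at most $r$, so $\lambda_{r+1}(A)\le0$ by the Courant–Fischer theorem. Adding back the rank-one term and applying Weyl's inequalities gives

$$\lambda_{r+2}(W+\alpha\hat H)\le0,\qquad\lambda_{r+1}(W+\alpha\hat H)\le\alpha r/2.$$

Projection onto $\mathcal K$ replaces each eigenvalue $\lambda$ by $(\lambda-h)_+$ for a common $h\ge0$. Thus $X$ has rank at most $r+1$, and $\lambda_{r+1}(X)\le\alpha r/2$. By Lemma 3, the errors $E_b=\mathrm{Reduce}(X_b)-X_b$ are centered given everything before the reduction, and

$$\mathrm E\|E_b\|_F^2\le\alpha.\tag{12}$$

Rounding $Y'$ keeps the iterate in $\mathcal K$ with rank at most $r$, and moves it by at most $2\delta$. As in Zinkevich (2003), we use that projection does not increase the distance to $U$:

$$\begin{aligned}\|W_{b+1}-U\|_F^2\le{}&\|W_b-U\|_F^2-2\alpha\langle U-W_b,\hat H_b\rangle+\alpha^2\|\hat H_b\|_F^2\\&+\|E_b\|_F^2+2\langle E_b,X_b-U\rangle+8\delta.\end{aligned}$$

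Sum over $b$, using $W_1=0$ and $-2\langle\sum_bE_b,U\rangle\le1+\|\sum_bE_b\|_F^2$. The resulting bound on $\sum_b\langle U-W_b,\hat H_b\rangle$ does not depend on $U$. The terms $\langle E_b,X_b\rangle$ have mean zero, and $\mathrm E\|\sum_bE_b\|_F^2=\sum_b\mathrm E\|E_b\|_F^2$. With (10) and (12), we obtain

$$\mathrm E\max_U\sum_b\langle U-W_b,\hat H_b\rangle\le\frac1\alpha+8\alpha r^3N+N+\frac{4\delta N}\alpha\le8r^3+2.1N.\tag{13}$$

Adding (11) and (13) bounds (9). Including the incomplete block, the regret is at most $(2\ell+5)T/r+12r^3$. Undoing the normalization proves Theorem 2. ∎

#### Proof of Lemma 2

Let $z_j$ and $q_j$ be the scout's vectors in round $j$, and generate $z_{L+1}$ in the same way. Since $G_j$ is real and symmetric, $\mathrm E[x_j^TG_jx_j\mid z_j]=z_j^*G_jz_j$.

Condition on $\omega$. Using its exact value, define

$$M_j=(I+\eta G_j)^{(1+i\omega)/2},\qquad \bar q_{j+1}=M_jz_j/\|M_jz_j\|.$$

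From $M_j^*M_j=I+\eta G_j$ and $x\ge\ln(1+x)$, we get

$$\eta\,z_j^*G_jz_j\ge2\ln\|M_jz_j\|.\tag{14}$$

Replacing $\omega$ by $\omega'$ multiplies $M_j$ by a unitary matrix within distance $|\omega-\omega'|$ of $I$. Hence $\|q_{j+1}-\bar q_{j+1}\|\le|\omega-\omega'|+\delta$, and $\|q_{j+1}\|\le1$.

We now show that the added noise absorbs this error. For a standard complex Gaussian scalar $g$, averaging over its phase gives

$$f(a):=\mathrm E\ln|a+\sqrt\delta g|=\mathrm E\ln\max\{|a|,\sqrt\delta|g|\}.$$

So $f(a)\ge\ln|a|$, and $f$ is Lipschitz with constant $\mathrm E[1/(\sqrt\delta|g|)]=\sqrt{\pi/\delta}$. Moreover, $\mathrm E_\xi\ln\|q_{j+1}+\sqrt\delta\,\xi\|\le\sqrt{\delta d}$. For every fixed unit vector $v$, and by scaling for every $v\ne0$, it follows that

$$\mathrm E\big[\ln|v^*z_{j+1}|\ \big|\ z_j\big]\ge\ln|v^*\bar q_{j+1}|-e(\omega),\tag{15}$$

where $e(\omega)=(|\omega-\omega'|+\delta)\sqrt{\pi/\delta}+\sqrt{\delta d}$.

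Let $\Pi=M_L\cdots M_1$. Choose a unit vector $v_{L+1}$ with $\|\Pi^*v_{L+1}\|=\|\Pi\|$, and set $v_j=M_j^*v_{j+1}$. These vectors are deterministic given $\omega$, and almost surely

$$\ln\|M_jz_j\|=\ln|v_j^*z_j|-\ln|v_{j+1}^*\bar q_{j+1}|.$$

Apply (15) and telescope. Since $|v_{L+1}^*z_{L+1}|\le1$,

$$\sum_j\mathrm E\ln\|M_jz_j\|\ge\mathrm E\ln|v_1^*z_1|-L\,e(\omega).$$

Here $z_1=\xi/\|\xi\|$. We have $\mathrm E\ln\|\xi\|^2\le\ln d$, while $\mathrm E\ln|g|^2$ equals minus Euler's constant and so exceeds $-\ln2$. Therefore

$$2\,\mathrm E\ln|v_1^*z_1|\ge2\ln\|\Pi\|-\ln(2d).$$

Finally, average over $\omega$. Our choice of $\delta$ gives $\mathrm E\,e(\omega)\le2\sqrt{\pi\delta}+\sqrt{\delta d}\le1/(2d)$. By (14), and by (3) with $A_j=\frac12\ln(I+\eta G_j)$,

$$\eta\,\mathrm E\sum_jx_j^TG_jx_j\ge\lambda_{\max}\Big(\sum_j\ln(I+\eta G_j)\Big)-\ln(2d)-1.$$

The lemma follows from $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $\ln(2d)+1\le\ell$. ∎

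#### Proof of Lemma 3

We may assume that $X$ has rank $r+1$. The sum $\sum_i(1-\lambda_i/\tau)_+$ is continuous in $\tau$ and runs from $0$ to $r+1$, so the threshold $\tau$ exists. It satisfies

$$r=\sum_i\min\{1,\lambda_i/\tau\}\le\operatorname{Tr}X/\tau,$$

and hence $\tau\le1/r$.

Raising all $r+1$ eigenvalues to at least $\tau$ adds $\tau\sum_ip_i=\tau$ to the trace, and dropping the selected one removes $\tau$. So $X'\in\mathcal K$ and $\operatorname{rank}X'\le r$.

An eigenvalue with $p_i=0$ is unchanged. Any other becomes $\tau$ with probability $1-p_i=\lambda_i/\tau$, and $0$ otherwise. This proves $\mathrm EX'=X$. Since $p_{r+1}$ is the largest of the $p_i$, it is positive, and

$$\mathrm E\|X'-X\|_F^2=\tau^2\Big(1-\sum_ip_i^2\Big)\le2\tau^2(1-p_{r+1})=2\tau\lambda_{r+1}\le\frac{2\lambda_{r+1}}r.$$

∎

### A.4. Proof of Corollary 1

For the Schatten $p$-norm, $\theta_r=\kappa_r=r^{\max\{0,\,1/2-1/p\}}$, so $\kappa_r/r=r^{-1/\nu}$.

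For the lower bound, take $r=\lfloor\min\{d/10,(8000\varepsilon)^{-\nu}\}\rfloor\ge1$. By Theorem 1, a learner with at most $dr/2000$ bits has regret at least $2\varepsilon T$ for all $T\ge r$.

For the upper bound, take $r=\lceil((4\ell+10)/\varepsilon)^\nu\rceil$. If $r\le d/10$, Theorem 2 gives regret at most $\varepsilon T$ for large $T$, using $O(d\varepsilon^{-\nu}\log^3d)$ bits.

If $r>d/10$, round the entries of each gain to multiples of $\varepsilon/(4d)$. This changes the regret by at most $\varepsilon T/2$. Run MMW on the rounded gains, playing an eigenvector sampled from its density matrix, and restart it every $\Theta(\varepsilon^{-2}\log d)$ rounds. Its running sum takes $O(d^2\log(d/\varepsilon))$ bits, which is within the claimed bound because $d<10r$. ∎

For the last row of Table 1, gains of rank at most $k$ and spectral norm at most $1$ lie in the unit ball of $\mathcal N(G)=\max\{\|G\|,\frac1k\sum_j\sigma_j(G)\}$. This norm has $\kappa_r=\sqrt{\min\{k,r\}}$, so Theorem 2 gives the upper bound. Lemma 1 with $\rho=\min\{r,\lfloor k/2\rfloor\}$ gives the lower bound.
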